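# Optimal Iteration Complexity of SVD-Based Methods for Robust and Stable Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust and stable principal component pursuit (RPCP and SPCP) are convex programs that split a data matrix into a low-rank part and a sparse part. Their standard solvers alternate a singular value decomposition (SVD) with entrywise operations, and the smoothing method of Aybat, Goldfarb and Ma reaches accuracy $\epsilon$ with $O(1/\epsilon)$ SVDs. We prove that this bound is optimal for RPCP, and we determine the optimal bound for SPCP. For $m\times n$ data with $m\ge n$, solution norm $R$ and noise level $\delta$, the best worst-case error after $k\le c\sqrt n$ rounds is $\Theta(\sqrt n\,\min\{R/k,\ R^2/(\delta k^2)\})$. The lower bound allows every round to contain any number of SVDs, matrix products and inversions, followed by arbitrary entrywise maps, all tuned to the instance. We also construct rank-$r$ matrices that RPCP recovers exactly, but that no such method approximates to relative error below $1/2$ in $(r-2)/4$ rounds. For square matrices, the worst-case number of rounds needed for recovery is $\Theta(n)$.

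## 1. Introduction

Robust principal component analysis seeks to write a matrix $D\in\mathbb R^{m\times n}$ as a low-rank matrix $L^0$ plus a sparse matrix $S^0$, possibly up to a small dense perturbation. Throughout, $m\ge n$ and $\xi:=1/\sqrt m$. The standard convex formulation is

$$F^*:=\min_{L,S\in\mathbb R^{m\times n}}\{F(L,S):=\|L\|_*+\xi\|S\|_1\ :\ \|L+S-D\|_F\le\delta\}.\tag{1.1}$$

Here $\|\cdot\|_*$ and $\|\cdot\|$ denote the nuclear and spectral norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. Problem (1.1) is called RPCP when $\delta=0$ [4, 5] and SPCP when $\delta>0$ [23]. Since many solvers have infeasible iterates, we measure accuracy by

$$\operatorname{err}(L,S):=F(L,S)-F^*+\sqrt n\,\big(\|L+S-D\|_F-\delta\big)_+ .$$

This is the objective gap at feasible points. It is nonnegative everywhere because $\xi\|\cdot\|_1\le\sqrt n\,\|\cdot\|_F$.

Large instances are solved by methods whose main cost is one SVD per iteration; see the survey [15]. Examples are the exact and inexact alternating direction methods (EADM and IADM) of Lin et al. [14], and the alternating linearization method (ALM) and partially smooth proximal gradient method (PSPG) of Aybat, Goldfarb and Ma [1]. It is shown in [1] that PSPG needs $O(1/\epsilon)$ SVDs. With continuation, however, it used only 15 to 28 SVDs on the random problems tested there, regardless of their size. Moreover, the nonconvex methods of [17, 22] converge linearly under additional assumptions on $L^0$ and $S^0$. One may therefore hope that a better penalty schedule, momentum rule or thresholding function improves on $O(1/\epsilon)$ for all data.

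Black-box lower bounds do not decide this. Those of Woodworth and Srebro [21], Li and Lin [12] and Ouyang and Xu [18] choose the convex functions or the coupling operator adversarially. In (1.1) these are fixed and known, only $D$ varies, and a solver may operate on matrices in ways that no proximal oracle describes. The hardness results in [6, 10] concern the underlying recovery problem or its nonconvex formulations, rather than (1.1).

**Our contribution.** We define a space $\mathcal K_k(D)$ that contains everything computable from $D$ in $k$ rounds. A round consists of unlimited matrix algebra, including SVDs, followed by unlimited entrywise operations. In this model we prove matching upper and lower bounds.

**Theorem 1.1.** *Let $R>0$, $\delta\ge0$, $k\ge1$ and*

$$\epsilon_k:=\sqrt n\,\min\Big\{\frac{R}{k+1},\ \frac{R^2}{\delta(k+1)^2}\Big\},$$

*where the second term is $+\infty$ if $\delta=0$.*

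*(i) If (1.1) has an optimal solution with $\|L^*\|_F\le R$, then some feasible pair $L,S\in\mathcal K_k(D)$, obtained with one SVD per round, has $\operatorname{err}(L,S)\le2\epsilon_k$.*

*(ii) If $96(k+1)\le\sqrt n$, then there is a matrix $D$ for which (1.1) has an optimal solution with $\|L^*\|_F=R$, and all $L,S\in\mathcal K_k(D)$ have $\operatorname{err}(L,S)\ge\epsilon_k/320$.*

Thus PSPG is optimal for RPCP up to an absolute constant, jointly in $k$, $R$, $m$ and $n$, throughout this range. The second theorem concerns the matrix to be recovered.

**Theorem 1.2.** *(i) For every $D$ and $\delta$, problem (1.1) has an optimal solution with $L,S\in\mathcal K_{2(m+n)}(D)$.*

*(ii) Let $6\le r\le10^{-5}n$. There are a matrix $L^0$ of rank $r$, with equal nonzero singular values, and a matrix $S^0$ with at most $rm/2$ nonzero entries, such that $(L^0,S^0)$ is the unique solution of RPCP for $D=L^0+S^0$, and*

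$$\|L-L^0\|_F\ge\tfrac12\|L^0\|_F\qquad\text{for all }L\in\mathcal K_k(D),\quad k\le(r-2)/4 .$$

The lower bounds are the main results. The upper bounds follow quickly from known theorems. We have not optimized the constants.

The closest earlier work comes from graph isomorphism. Alternating closure under matrix and entrywise products is the walk refinement of Lichter, Ponomarenko and Schweitzer [13]. They proved that it takes a linear number of rounds in the worst case, using Fürer's version [8] of the parity construction of Cai, Fürer and Immerman [3]. Geerts [9] relates such refinements to matrix computations, and Qian and Morris [19] relate them to neural networks for semidefinite programs. We borrow the twisted parity chain from [3, 8], and the principle of revealing one coordinate per step from classical lower bounds [16]. The new step is to realize such a chain inside the two fixed norms of (1.1). For Theorem 1.1 this is done so that the chain occupies a constant fraction of both the entries and the spectrum, which makes the bound tight.

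**Organization.** Section 2 defines the class of methods, and Section 3 proves the upper bounds. Section 4 sets up the construction technique. The two lower bounds are proved in Sections 5 and 6. Two counting lemmas are proved in the appendix.

## 2. SVD-Based Methods

We regard matrices of sizes $m\times m$, $m\times n$, $n\times m$ and $n\times n$ as the four blocks of a square matrix of order $m+n$, the other blocks being zero. For a set $\mathcal X$ of matrices of order $m+n$, define two linear spaces:

- $\mathsf M(\mathcal X)$ is the smallest one that contains $\mathcal X$ and is closed under matrix products and transposition.
- $\mathsf E(\mathcal X)$ is the smallest one that contains $\mathcal X$ and is closed under the entrywise product $\odot$.

**Definition 2.1.** Let $\mathcal X_0$ consist of $D$, $D^\top$, the two identity blocks and the four all-ones blocks. Set

$$\mathcal K_0(D):=\mathsf E(\mathcal X_0),\qquad\mathcal K_{k+1}(D):=\mathsf E(\mathsf M(\mathcal K_k(D))).$$

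A *$k$-round method* is any rule that returns $m\times n$ matrices $L,S\in\mathcal K_k(D)$.

Any function on a finite set agrees with a polynomial. Hence, if $X=U\Sigma W^\top$ is a compact SVD, then $U\phi(\Sigma)W^\top=Xp(X^\top X)\in\mathsf M(\{X\})$ for every function $\phi$. Pseudoinverses and projectors onto singular subspaces also lie in $\mathsf M(\{X\})$. Likewise, since the all-ones blocks are present, the operation $\mathsf E$ supplies every entrywise function of any number of available matrices. The functions need not be continuous, and all scalars may depend on $D$ in any way.

Consequently, with starting matrices in $\mathcal K_0(D)$, such as multiples of $D$ or $\operatorname{sgn}(D)$, an iteration of IADM, ALM or PSPG is one round. So is an inner iteration of EADM. This remains true with continuation, restarts, momentum, line searches, and hard or learned thresholds. Truncated SVDs are covered as well; ties between singular values are treated in Remark 4.2.

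The model does not include random sketching or sampling, updates of arbitrarily chosen coordinates, or direct solution of the Newton systems of an interior point method. Our theorems bound the number of rounds, and do not bound the running time of arbitrary algorithms.

## 3. Proximal Gradient Methods for RPCP and SPCP

We use two known results.

**Theorem 3.1** ([2, Theorem 4.4]; see also [20]). *Let $f$ be convex with a $(1/\nu)$-Lipschitz gradient, and let $\psi$ be continuous and convex. The $k$-th iterate of FISTA, started at $0$ with step size $\nu$, satisfies*

$$(f+\psi)(x_k)\le(f+\psi)(x)+\frac{2\|x\|_2^2}{\nu(k+1)^2}\qquad\text{for every }x.$$

In [2] the point $x$ is a minimizer, but the proof for a constant step size does not use this.

**Theorem 3.2** ([13, Theorem 5]). *A strictly increasing chain of semisimple subalgebras of $\mathbb C^{N\times N}$ has at most $2N$ terms.*

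*Proof of Theorem 1.1(i).* PSPG is FISTA applied to the smoothed nuclear norm $f_\mu$ and to

$$\psi(L)=\min_S\{\xi\|S\|_1:\|L+S-D\|_F\le\delta\}.$$

Here $\nabla f_\mu$ is $(1/\mu)$-Lipschitz and $f_\mu\le\|\cdot\|_*\le f_\mu+\mu n/2$. By [1, Lemma 6.1], each iteration is a singular value shrinkage followed by an entrywise map, and it returns a feasible pair. Theorem 3.1 bounds the error by $\mu n/2+2R^2/(\mu(k+1)^2)$. For $\mu=2R/(\sqrt n(k+1))$ this equals $2\sqrt nR/(k+1)$.

Now let $\delta>0$. We may assume $\|D\|_F>\delta$, since otherwise $(0,0)$ is optimal. Apply FISTA with $\psi=\|\cdot\|_*$ and

$$f(L)=\min_S\Big\{\xi\|S\|_1+\frac1{2\nu}\|L+S-D\|_F^2\Big\}.$$

Let $S_k$ be the minimizer for $L=L_k$, which is an entrywise shrinkage of $D-L_k$. Put $Z_\nu:=D-L_k-S_k$. Then $L_k,S_k\in\mathcal K_k(D)$ and $\|Z_\nu\|_\infty\le\nu\xi$. Comparison with $L^*$ gives

$$F(L_k,S_k)\le F^*+\frac{\delta^2-\|Z_\nu\|_F^2}{2\nu}+\frac{2R^2}{\nu(k+1)^2}.\tag{3.1}$$

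The norm $\|Z_\nu\|_F$ is continuous in $\nu$ and is at most $\delta$ at $\nu=\delta/\sqrt n$. For large $\nu$ all iterates vanish and $Z_\nu=D$. Thus $\|Z_\nu\|_F=\delta$ for some $\nu\ge\delta/\sqrt n$. For this $\nu$ the pair is feasible, and its error is at most $2\sqrt nR^2/(\delta(k+1)^2)$. ∎

This value of $\nu$ depends on $D$, as Definition 2.1 permits. It can be replaced by bisection on $1/\nu\in[0,\sqrt n/\delta]$. Given two runs with residual norms on opposite sides of $\delta$, take the convex combination of their outputs for which the average squared residual is $\delta^2$. It is feasible, and by (3.1) the additional error is at most $\delta^2|1/\nu-1/\nu'|/2$. Hence $O(\log(2+k\delta/R))$ runs give the same order of error.

*Proof of Theorem 1.2(i).* The algebras $\mathcal A_j:=\mathsf M(\mathcal K_{j-1}(D))$ increase with $j$. Their complexifications are closed under adjoints and are therefore semisimple. By Theorem 3.2, $\mathcal A_j=\mathcal A_{j+1}$ for some $j\le2(m+n)$. Since $\mathcal A_j\subseteq\mathcal K_j(D)\subseteq\mathcal A_{j+1}$, the space $\mathcal K_j(D)$ is closed under both $\mathsf M$ and $\mathsf E$, so it contains every $\mathcal K_k(D)$. By Theorem 1.1(i) it contains a feasible minimizing sequence. This sequence is bounded, and any limit point is an optimal solution in $\mathcal K_j(D)$. ∎

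That an algebra closed under both products contains an optimal solution is familiar from symmetry reduction of semidefinite programs; see [7].

## 4. Construction Technique

### 4.1. Spaces that contain the iterates

Let $V=\mathbb F_2^t$ and $q=2^t$. Let $\mathcal C$ be a finite set of *colors*, put $d=q|\mathcal C|$, and index $\mathbb R^d$ by $\mathcal C\times V$. A *label* is a pair $\ell=(c,\chi)\in\mathcal C\times V$. It is a *zero label* if $\chi=0$. Define

$$f_{(c,\chi)}(c',x):=\begin{cases}q^{-1/2}(-1)^{\chi\cdot x},&c'=c,\\0,&c'\ne c,\end{cases}\qquad B(\ell,\ell'):=f_\ell f_{\ell'}^\top .$$

The vectors $f_\ell$ form an orthonormal basis of $\mathbb R^d$. The matrices $B(\ell,\ell')$ form an orthonormal basis of $\mathbb R^{d\times d}$. Each of them has entries $\pm1/q$ on one $q\times q$ block and vanishes elsewhere.

To pass to size $m\times n$, take $H\in\{\pm1\}^{a\times b}$ with $H^\top H=aI$, where $ad\le m$ and $bd\le n$. Let $\Phi X$ be the matrix $a^{-1/2}H\otimes X$, padded with zeros to size $m\times n$. With $\lambda:=\xi q\sqrt a$, we have

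$$\begin{gathered}\langle\Phi X,\Phi X'\rangle=b\langle X,X'\rangle,\qquad\|\Phi X\|=\|X\|,\qquad\|\Phi X\|_*=b\|X\|_*,\\\xi\|\Phi X\|_1=\frac{\lambda b}{q}\|X\|_1,\qquad\|\Phi X\|_\infty=\frac{\xi q}{\lambda}\|X\|_\infty .\end{gathered}\tag{4.1}$$

Call a sequence $\mathcal R_0\subseteq\mathcal R_1\subseteq\cdots$ of relations on labels *admissible* if the following hold.

- **(a)** Each $\mathcal R_j$ is reflexive and symmetric, and relates any two zero labels.
- **(b)** For odd $j$, $\mathcal R_j$ is transitive.
- **(c)** For even $j$ and all colors $c,c'$, the set $\{(\chi,\chi'):((c,\chi),(c',\chi'))\in\mathcal R_j\}$ is a subspace of $V\times V$.

**Lemma 4.1.** *Let $(\mathcal R_j)$ be admissible, and let $D=\Phi X$ with $X\in\operatorname{span}\{B(\ell,\ell'):(\ell,\ell')\in\mathcal R_0\}$. Then every $m\times n$ matrix in $\mathcal K_k(D)$ is orthogonal to $\Phi B(\ell,\ell')$ whenever $(\ell,\ell')\notin\mathcal R_{2k}$.*

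*Proof.* The $m+n$ coordinates consist of $a+b$ groups of size $d$, together with the padding coordinates. Form an orthonormal basis of $\mathbb R^{m+n}$ from a copy of $(f_\ell)$ in each group and the unit vectors of the padding. Each copy keeps its label, and the padding vectors receive a fixed zero label. Let $\mathcal V_j$ be the span of the matrices $xy^\top$, where $x,y$ are basis vectors whose labels are related by $\mathcal R_j$.

By (a), each $\mathcal V_j$ is closed under transposition, and $\mathcal X_0\subseteq\mathcal V_0$. By (b), $\mathcal V_j$ is closed under matrix products for odd $j$.

Two basis vectors have either disjoint or equal supports. In the second case their labels are $(c,\chi)$ and $(c,\chi')$, and their entrywise product is a multiple of a basis vector with label $(c,\chi+\chi')$. Since $(xy^\top)\odot(x'y'^\top)=(x\odot x')(y\odot y')^\top$, condition (c) shows that $\mathcal V_j$ is closed under $\odot$ for even $j$.

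Induction gives $\mathcal K_k(D)\subseteq\mathcal V_{2k}$. Finally, $\Phi B(\ell,\ell')$ is orthogonal to $\mathcal V_{2k}$ if $(\ell,\ell')\notin\mathcal R_{2k}$. ∎

**Remark 4.2.** For odd $j$, the space $\mathcal V_j$ consists of all matrices that are block diagonal in this basis, with one block per equivalence class. An SVD computed block by block has singular pairs $(x,y)$ with $xy^\top,xx^\top,yy^\top\in\mathcal V_j$. Our lower bounds therefore also hold for methods that use these individual rank-one matrices, such as rank truncation within a multiple singular value, for some valid output of the SVD routine.

### 4.2. A twisted cycle

Both hard instances are built from pairwise orthogonal matrices $E_i,C_i,C_i'\in\mathbb R^{d\times d}$, $0\le i<2T$, of equal Frobenius norm. Set $E_{2T}:=-E_0$. Let $\sigma_{2T-1}:=-1$ and $\sigma_i:=1$ for all other $i$. Define

$$A_i:=E_i+E_{i+1},\qquad N_i:=E_i-E_{i+1},\qquad M_i:=C_i+\sigma_iC_i',$$

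$$\bar D:=2E_0+\sum_iM_i,\qquad\bar L:=\sum_{i\text{ odd}}(M_i-A_i),\qquad\bar S:=\sum_{i\text{ even}}(M_i+A_i).\tag{4.2}$$

The alternating sum of the $A_i$ telescopes to $E_0-E_{2T}=2E_0$. Hence

$$\bar L+\bar S=\bar D,\qquad\|\bar L\|_F^2=4T\|E_0\|_F^2.$$

Every $E_i$ occurs in $\bar L$ with coefficient $\pm1$, but only $E_0$ occurs in $\bar D$. We think of $i$ as a link between $E_i$ and $E_{i+1}$. Crossing an even link will require an entrywise product, and crossing an odd link will require matrix products.

Let $|i|$ denote the distance from $i$ to $0$ on the cycle $\mathbb Z_{2T}$. Since the cycle has even length,

$$i\equiv j\pmod 2\quad\text{and}\quad|i|>j\qquad\Longrightarrow\qquad|i\pm1|>j.\tag{4.3}$$

## 5. Lower Bound on the Objective Error for RPCP and SPCP

In this section we prove Theorem 1.1(ii). Let $T=2(k+1)$, let $q$ be the power of two in $[24T,48T)$, and take $\mathcal C=V$. Then $d=q^2\le n$. Let $a\ge b$ be the largest powers of two with $ad\le m$ and $bd\le n$. Let $H$ consist of $b$ columns of a Hadamard matrix of order $a$. These choices give

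$$\tfrac12<\lambda^2\le1,\qquad bqT>n/96.\tag{5.1}$$

### 5.1. Coordinates in which the two norms have the same form

For a *cell* $(w,\chi)\in V\times V$, put

$$E(w,\chi):=\sum_{c\in V}B\big((c,\chi),(c+w,\chi)\big).$$

This is the Kronecker product of the permutation matrix of $c\mapsto c+w$ with the rank-one projector onto the character $\chi$. These matrices are symmetric and pairwise orthogonal, with squared Frobenius norm $q$. For $X=\sum z(w,\chi)E(w,\chi)$, we obtain two descriptions.

- **(S)** The eigenvalues of $X$ are $\sum_wz(w,\chi)(-1)^{w\cdot x}$, one for each $(\chi,x)\in V\times V$.
- **(E)** The entries of $qX$ are $\sum_\chi z(w,\chi)(-1)^{\chi\cdot x}$, repeated $q^2$ times for each $(w,x)\in V\times V$.

Thus eigenvalues are Walsh transforms of $z$ along the *vertical lines* $V\times\{\chi\}$, and entries are Walsh transforms along the *horizontal lines* $\{w\}\times V$.

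### 5.2. The instance

**Lemma 5.1.** *If $T\ge3$ and $q\ge24T$, then there are $\alpha_s,\gamma_s\in V$, $s\in\mathbb Z_T$, such that the following $6T$ vectors are distinct and nonzero:*

$$\alpha_s,\quad\alpha_s+\alpha_{s+1},\quad\gamma_s,\quad\gamma_s+\alpha_s,\quad\gamma_s+\alpha_{s+1},\quad\gamma_s':=\gamma_s+\alpha_s+\alpha_{s+1}.$$

*Proof.* See Appendix A. ∎

For $0\le s<T$, we use the following matrices in (4.2):

$$\begin{aligned}E_{2s}&=E(\alpha_s,\alpha_s),&C_{2s}&=E(\alpha_s,\gamma_s),&C_{2s}'&=E(\alpha_s,\gamma_s'),\\E_{2s+1}&=E(\alpha_s,\alpha_{s+1}),&C_{2s+1}&=E(\gamma_s,\alpha_{s+1}),&C_{2s+1}'&=E(\gamma_s',\alpha_{s+1}).\end{aligned}$$

The cells of $E_i,E_{i+1},C_i,C_i'$ lie on one line. It is the horizontal line $w=\alpha_s$ if $i=2s$, and the vertical line $\chi=\alpha_{s+1}$ if $i=2s+1$. In both cases put $h_i(x):=\sigma_i(-1)^{(\alpha_s+\alpha_{s+1})\cdot x}$. The transforms along that line are

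$$\hat M_i=(-1)^{\gamma_s\cdot x}(1+h_i),\qquad\hat A_i=(-1)^{\alpha_s\cdot x}(1+h_i),\qquad\hat N_i=(-1)^{\alpha_s\cdot x}(1-h_i).\tag{5.2}$$

The vectors $\alpha_s+\alpha_{s+1}$ and $\alpha_s+\gamma_s$ are linearly independent. Hence $|\hat M_i\pm\hat A_i|$ equals $4$ on a quarter of $V$ and vanishes elsewhere. Different links lie on different lines, so (S) and (E) give

$$\|\bar L\|_*=qT,\qquad\|\bar S\|_1=q^2T.\tag{5.3}$$

They also show that $\bar L$ has rank at most $d/96$ and that $\bar S$ has at most $d^2/96$ nonzero entries. Define

$$Y:=\frac12\sum_{i\text{ odd}}M_i+\frac\lambda2\sum_{i\text{ even}}M_i,\qquad\theta:=\frac{R}{2\sqrt{bqT}},\qquad D:=\theta\,\Phi\bar D+\delta\,\frac{\Phi Y}{\|\Phi Y\|_F}.$$

The pair $(L^*,S^*):=(\theta\Phi\bar L,\theta\Phi\bar S)$ is feasible for (1.1). By (4.1) and (5.3),

$$\|L^*\|_F=R,\qquad F(L^*,S^*)=\theta b(1+\lambda)qT.\tag{5.4}$$

**Lemma 5.2.** *Every $m\times n$ matrix in $\mathcal K_k(D)$ is orthogonal to $\Phi E_T$.*

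*Proof.* Let $K_s:=\operatorname{span}\{\alpha_s,\alpha_{s+1},\gamma_s\}$ and $K_s^\circ:=\operatorname{span}\{\gamma_s,\gamma_s'\}\subset K_s$. By Lemma 5.1, the vector $\alpha_s$ belongs only to $K_{s-1}$ and $K_s$, and to no $K_{s'}^\circ$. Every other nonzero vector belongs to at most one $K_s$. Put

$$\Gamma_{2s}:=\{\alpha_s\}\times K_s,\qquad\Gamma_{2s+1}:=K_s\times\{\alpha_{s+1}\}.$$

Define $\Gamma_i^\circ$ in the same way with $K_s^\circ$ in place of $K_s$, and let

$$\mathcal P_j:=(\{0\}\times V)\cup(V\times\{0\})\cup\bigcup_i\Gamma_i^\circ\cup\bigcup_{|i|\le j}\Gamma_i .$$

We claim that for even $j$, every horizontal section $\{\chi:(w,\chi)\in\mathcal P_j\}$ is a subspace. There are three cases.

- If $w=0$, the section is $V$.
- If $w=\alpha_s$, the line contains $\Gamma_{2s}$. The only other sets $\Gamma_i$ that meet it are $\Gamma_{2s\pm1}$, and they do so inside $\Gamma_{2s}$. The section is therefore $K_s$ if $|2s|\le j$. Otherwise it is $K_s^\circ$, by (4.3).
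- For any other $w$, the section consists of $0$ and at most one further vector.

The same argument, with the line $\chi=\alpha_{s+1}$ containing $\Gamma_{2s+1}$, shows that every vertical section is a subspace for odd $j$.

Let $\mathcal R_j$ relate $(c,\chi)$ to $(c',\chi')$ when $\chi=\chi'$ and $(c+c',\chi)\in\mathcal P_j$. The two axes in $\mathcal P_j$ give (a), the vertical sections give (b), and the horizontal sections give (c). All cells used by $\bar D$ and $Y$ lie in $\mathcal P_0$. Among the sets forming $\mathcal P_j$, only $\Gamma_{T-1}$ and $\Gamma_T$ can contain the cell of $E_T$. Since $T-1>2k$, this cell is not in $\mathcal P_{2k}$. The result follows from Lemma 4.1. ∎

### 5.3. Bounding the error

We use separate dual matrices for the two norms. They differ only in the direction $E_T$, which a $k$-round method cannot reach.

*Proof of Theorem 1.1(ii).* Let $\tau_i=1$ for $i<T$ and $\tau_i=-1$ for $i\ge T$. For $0\le y\le1/2$, set

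$$Y':=Y-\frac y2\sum_{i\text{ odd}}\tau_iN_i,\qquad Y'':=Y+\frac y2\sum_{i\text{ even}}\tau_iN_i .$$

Because $E_{2T}=-E_0$,

$$Y''-Y'=\frac y2\big[(E_0-E_T)-(E_T-E_{2T})\big]=-yE_T.\tag{5.5}$$

By (5.2), $\hat M_i$ and $\hat N_i$ have disjoint supports. On the vertical line of an odd link, the transform of $Y'$ therefore has modulus $1$ or $y$. Any other vertical line carries at most one nonzero coefficient of $Y'$, equal to $\lambda/2$. Hence $\|Y'\|\le1$ by (S).

Similarly, on the horizontal line of an even link, the transform of $Y''$ has modulus $\lambda$ or $y$. Any other horizontal line carries at most one nonzero coefficient, of modulus $1/2$. Since $\lambda>1/2$, (E) gives $q\|Y''\|_\infty\le\lambda$. By (4.1),

$$\|\Phi Y'\|\le1,\qquad\|\Phi Y''\|_\infty\le\xi,\qquad\|\Phi Y''\|_F\le\sqrt n.$$

Let $L,S\in\mathcal K_k(D)$. Lemma 5.2 and (5.5) yield

$$\begin{aligned}F(L,S)&\ge\langle\Phi Y',L\rangle+\langle\Phi Y'',S\rangle=\langle\Phi Y'',L+S\rangle\\&\ge\langle\Phi Y'',D\rangle-\delta\|\Phi Y''\|_F-\sqrt n\,(\|L+S-D\|_F-\delta)_+ .\end{aligned}\tag{5.6}$$

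Orthogonality gives $\langle Y'',\bar D\rangle=(1+\lambda)qT+qy$ and $\langle Y'',Y\rangle=\|Y\|_F^2$. Together with (5.4), this shows that

$$\langle\Phi Y'',D\rangle-\delta\|\Phi Y''\|_F=F(L^*,S^*)+\theta bqy-\delta\sqrt b\,\big(\|Y''\|_F-\|Y\|_F\big).\tag{5.7}$$

When $y=0$ we have $Y'=Y''$, so (5.6) holds for all $L,S$. Hence $(L^*,S^*)$ is optimal.

For general $y$, we have $\|Y''\|_F^2-\|Y\|_F^2=y^2qT/2$ and $\|Y\|_F\ge\sqrt{qT}/2$. Thus $\|Y''\|_F-\|Y\|_F\le y^2\sqrt{qT}/2$. Combining (5.6) and (5.7),

$$\operatorname{err}(L,S)\ge\frac{\sqrt{bqT}}2\Big(\frac{Ry}T-\delta y^2\Big).$$

Choose $y=\frac12\min\{1,R/(\delta T)\}$. Using (5.1) and $T=2(k+1)$, we conclude that

$$\operatorname{err}(L,S)\ge\frac{\sqrt{bqT}}8\min\Big\{\frac RT,\frac{R^2}{\delta T^2}\Big\}\ge\frac{\epsilon_k}{320}.\qquad∎$$

## 6. Lower Bound on the Recovery Error for RPCP

Each matrix $E_i$ of Section 5 has rank $q$, which limits the cycle to length $O(\sqrt n)$. To prove Theorem 1.2(ii), we use matrices of rank one.

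Let $T=r$, let $q$ be the largest power of two with $q^2\le n$, and take $q/2$ colors. Then $d=q^2/2$ and $q\ge120\sqrt r$. Let $b=1$ and $a=\lfloor2m/q^2\rfloor$, and let $H$ be the all-ones column. Then $\Phi$ is an isometry and $1<\lambda^2\le2$.

### 6.1. The instance

Let $G$ be the graph with vertices $u_s,v_s$, $s\in\mathbb Z_r$, in which two distinct vertices are adjacent if their indices are equal or consecutive. We need a harmonious coloring of $G$, as studied by Lee and Mitchem [11].

**Lemma 6.1.** *There is a coloring $\kappa$ of the vertices of $G$ with at most $q/2$ colors such that adjacent vertices have different colors, different edges have different unordered pairs of colors, and each color is used at most $2\sqrt r$ times.*

*Proof.* See Appendix A. ∎

Identify $V$ linearly with $\mathbb F_8\times\mathbb F_8^{p-1}\times\mathbb F_2^{t-3p}$, where $p=\lfloor t/3\rfloor$. Since $8^{p-1}\ge q/32\ge2\sqrt r$, we can assign a vector $\eta_z\in\mathbb F_8^{p-1}$ to each vertex $z$ so that vertices of the same color receive different vectors. For $\omega\in\mathbb F_8$, define the label

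$$z[\omega]:=\big(\kappa(z),(\omega,\omega\eta_z,0)\big).$$

Its $V$-component is additive in $\omega$, and the labels $z[\omega]$ with $\omega\ne0$ are all distinct. The *type* of a label $(c,\chi)$ is the first $\mathbb F_8$-component of $\chi$.

Fix a basis $\alpha,\beta,\gamma$ of $\mathbb F_8$ over $\mathbb F_2$, and put $\gamma':=\alpha+\beta+\gamma$. In (4.2) we now use

$$\begin{aligned}E_{2s}&=B(u_s[\alpha],v_s[\alpha]),&E_{2s+1}&=B(u_s[\beta],v_s[\beta]),\\C_{2s}&=B(u_s[\gamma],v_s[\gamma]),&C_{2s+1}&=B(u_s[\beta],v_{s+1}[\alpha]),\\C_{2s}'&=B(u_s[\gamma'],v_s[\gamma']),&C_{2s+1}'&=B(u_{s+1}[\alpha],v_s[\beta]).\end{aligned}$$

Set $D:=\Phi\bar D$, $L^0:=\Phi\bar L$ and $S^0:=\Phi\bar S$.

**Lemma 6.2.** *Every $m\times n$ matrix in $\mathcal K_k(D)$ is orthogonal to all but at most $4k+2$ of the matrices $\Phi E_0,\dots,\Phi E_{2r-1}$.*

*Proof.* The sets $Q_s:=\{u_s[\beta],v_s[\beta],u_{s+1}[\alpha],v_{s+1}[\alpha]\}$ are disjoint. Let $\mathcal R_j$, written $\sim$, be the smallest relation that satisfies (a) and the following rules.

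1. $u_s[\omega]\sim v_s[\omega]$ for $\omega\in\operatorname{span}\{\gamma,\gamma'\}$. If $|2s|\le j$, this holds for all $\omega$.
2. $u_s[\beta]\sim v_{s+1}[\alpha]$ and $u_{s+1}[\alpha]\sim v_s[\beta]$. If $|2s+1|\le j$, any two labels in $Q_s$ are related.

Let $j$ be odd. The zero labels form one class. A nonzero label outside the sets $Q_s$ is related to at most one other label, which is also outside these sets. Labels in $Q_s$ are related only to labels in $Q_s$. If $|2s+1|\le j$, then $Q_s$ is a single class. Otherwise, by (4.3), rule 1 adds no pair inside $Q_s$, so $Q_s$ splits into two classes of size two. This proves (b).

Let $j$ be even. For $c=c'$, the set in (c) is the diagonal of $V\times V$, because adjacent vertices have different colors. For $c\ne c'$, it consists of $(0,0)$ and the pairs supplied by at most one edge of $G$. An edge between consecutive indices supplies at most one nonzero pair. The edge $u_sv_s$ supplies an additive image of $\mathbb F_8$ if $|2s|\le j$. Otherwise, by (4.3), it supplies an additive image of $\operatorname{span}\{\gamma,\gamma'\}$. In every case the set is a subspace, which proves (c).

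All pairs used by $\bar D$ lie in $\mathcal R_0$. The pair defining $E_i$ lies in $\mathcal R_{2k}$ only if $|i|\le2k$ or $|i-1|\le2k$. There are at most $4k+2$ such indices, and Lemma 4.1 applies to the others. ∎

### 6.2. Exact recovery

**Lemma 6.3.** *The pair $(L^0,S^0)$ is the unique solution of RPCP. The matrix $L^0$ has exactly $r$ nonzero singular values, all equal to $2$, and $S^0$ has at most $rm/2$ nonzero entries.*

*Proof.* We first describe the two kinds of links.

For $i=2s+1$, let

$$U_s:=[\,f_{u_s[\beta]},\ f_{u_{s+1}[\alpha]}\,],\qquad W_s:=[\,f_{v_{s+1}[\alpha]},\ \sigma_if_{v_s[\beta]}\,].$$

Then

$$M_i=U_sW_s^\top,\qquad A_i=\sigma_iU_s\begin{pmatrix}0&1\\1&0\end{pmatrix}W_s^\top,\qquad N_i=\sigma_iU_s\begin{pmatrix}0&1\\-1&0\end{pmatrix}W_s^\top.\tag{6.1}$$

The matrices $U:=[U_0,\dots,U_{r-1}]$ and $W:=[W_0,\dots,W_{r-1}]$ have orthonormal columns. Thus $\bar L=U\bar ZW^\top$, where $\bar Z$ is symmetric and block diagonal, and each of its $r$ blocks has eigenvalues $2$ and $0$. This proves the claim about $L^0$.

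For $i=2s$, the matrices $M_i,A_i,N_i$ are supported on the block $(\kappa(u_s),\kappa(v_s))$. On that block, $e_\omega:=qB(u_s[\omega],v_s[\omega])$ has entries $\pm1$, and $e_\omega\odot e_{\omega'}=e_{\omega+\omega'}$. Therefore

$$\begin{gathered}qM_i=e_\gamma\odot(1+e_{\alpha+\beta}),\qquad qN_i=e_\alpha\odot(1-e_{\alpha+\beta}),\\M_i\pm A_i=M_i\odot(1\pm e_{\alpha+\gamma}).\end{gathered}\tag{6.2}$$

So $\bar S$ occupies a quarter of each of $r$ distinct blocks, and $S^0$ has $arq^2/4\le rm/2$ nonzero entries.

*Optimality.* Put

$$Y:=\sum_{i\text{ odd}}M_i+\frac\lambda2\sum_{i\text{ even}}M_i .$$

The $4r$ matrices $C_i,C_i'$ have distinct left labels and distinct right labels. Hence the nonzero singular values of $Y$ are $1$, with singular vectors $U$ and $W$, and $\lambda/2<1$.

By Lemma 6.1, different edges use different blocks. The entries of $Y$ therefore have modulus $\lambda/q$ on the supports of the $M_i$ with $i$ even, and modulus at most $1/q<\lambda/q$ elsewhere. Thus $\|\Phi Y\|=1$ and $\|\Phi Y\|_\infty=\xi$, so every feasible pair satisfies $F(L,S)\ge\langle\Phi Y,D\rangle$. Equality holds exactly when

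$$\langle\Phi Y,L\rangle=\|L\|_*,\qquad\langle\Phi Y,S\rangle=\xi\|S\|_1.\tag{6.3}$$

By (6.1) and (6.2), the pair $(L^0,S^0)$ satisfies (6.3). It is therefore optimal.

*Uniqueness.* Let $(L,S)$ be any optimal pair. By (6.3), each singular pair $(x,x')$ of $L$ with positive singular value satisfies $x^\top(\Phi Y)x'=1$. It is thus a leading singular pair of $\Phi Y$. Since $H$ has one column, it follows that $L=\Phi(UZW^\top)$ with $Z$ symmetric.

Put $\Delta:=U(Z-\bar Z)W^\top$ and $S':=\bar S-\Delta$, so that $S=\Phi S'$. The expansion of $\Delta$ in the basis $B(\ell,\ell')$ involves only labels of types $\alpha$ and $\beta$. Hence $\langle\Delta,M_i\rangle=0$ for even $i$. Since $Z-\bar Z$ is symmetric, (6.1) gives $\langle\Delta,N_i\rangle=0$ for odd $i$.

The second equality in (6.3) shows that $S'$ vanishes outside the supports of the $M_i$ with $i$ even, and that $S'\odot M_i\ge0$ for these $i$. The same is true of $\bar S$. By (6.2), $N_i$ vanishes on those supports when $i$ is even. Hence $\langle\Delta,N_i\rangle=0$ for even $i$ as well. We obtain

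$$\langle\Delta,E_0\rangle=\langle\Delta,E_1\rangle=\cdots=\langle\Delta,E_{2r}\rangle=-\langle\Delta,E_0\rangle,$$

so all these inner products are zero. For even $i$, it follows that

$$\langle S',M_i-A_i\rangle=\langle\bar S,M_i-A_i\rangle=0.$$

The left side is the sum of the entries of the nonnegative matrix $S'\odot M_i\odot(1-e_{\alpha+\gamma})$. On the block of link $i$, the matrix $S'$ therefore vanishes wherever $e_{\alpha+\gamma}=-1$. So does $\bar S$. Hence $\Delta=\Delta\odot e_{\alpha+\gamma}$ on this block.

The left side of this identity involves only labels of types $\alpha,\beta$, and the right side only labels of types $\gamma,\gamma'$. Both sides must therefore vanish. Outside these blocks $S'=\bar S=0$, so $\Delta=0$ everywhere. ∎

*Proof of Theorem 1.2(ii).* In view of Lemma 6.3, only the error bound remains. Let $L\in\mathcal K_k(D)$ with $4k+2\le r$. By Lemma 6.2, $L$ is orthogonal to at least $r$ of the $2r$ orthonormal matrices $\Phi E_i$. The matrix $L^0$ has coefficient $\pm1$ on each of them. Therefore $\|L-L^0\|_F^2\ge r=\frac14\|L^0\|_F^2$. ∎

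## 7. Conclusion

Among methods that alternate matrix algebra with entrywise operations, the $O(1/\epsilon)$ bound of [1] is optimal for RPCP in high dimension. For SPCP, the optimal rate changes from $1/k$ to $1/k^2$ after about $R/\delta$ rounds. Exact recovery by the convex program does not imply fast recovery: a rank-$r$ solution with condition number one can require $\Omega(r)$ rounds for constant relative accuracy. The small iteration counts seen on random problems must therefore come from further properties of the data. The optimal objective error for $\sqrt n\ll k\ll n$, and the worst-case number of rounds for recovery when $m\gg n$, are not determined by our results.

## Appendix A. Proofs of Lemmas 5.1 and 6.1

*Proof of Lemma 5.1.* Choose $\alpha_0,\dots,\alpha_{T-1}$ and then $\gamma_0,\dots,\gamma_{T-1}$, one at a time. Each choice of a vector $z$ determines at most four new members of the list. They have the form $z+c$, with the following offsets $c$:

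- $0$, when choosing $\alpha_0$;
- $0,\alpha_{s-1}$, when choosing $\alpha_s$ with $0<s<T-1$;
- $0,\alpha_{T-2},\alpha_0$, when choosing $\alpha_{T-1}$;
- $0,\alpha_s,\alpha_{s+1},\alpha_s+\alpha_{s+1}$, when choosing $\gamma_s$.

By the earlier choices and $T\ge3$, the offsets are distinct, so the new members differ from one another. Each must also avoid $0$ and the earlier members. This excludes fewer than $4\cdot6T\le q$ values of $z$, so a valid choice exists. ∎

*Proof of Lemma 6.1.* Let $g=\lceil\sqrt{2r}\,\rceil$, so that $4\le g\le2\sqrt r$. Each vertex of $G$ has five neighbors, and nine other vertices lie within distance two of it. Color the vertices one at a time. At a vertex $z$, forbid the following colors:

- those already used $g$ times, of which there are at most $2r/g\le g$;
- those already used within distance two of $z$, of which there are at most $9$;
- those that already appear on an edge together with the color of a neighbor of $z$, of which there are at most $5\cdot g\cdot5$.

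At most $26g+9<30g\le q/2$ colors are forbidden, so a color is always available. The first rule bounds the number of uses of each color. The second makes the coloring proper and gives different color pairs to edges that share a vertex. The third ensures that each newly completed edge has a different pair from all edges completed earlier. ∎
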